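# From Average to Peak: Sharp Limits on Forgetting a Single Task in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can have small average forgetting while losing one earlier task almost entirely. For linear regression with a shared solution, exact fitting, and i.i.d. tasks, recent theory shows that average forgetting vanishes and that every covered task eventually recovers. These results do not limit the damage before recovery. We determine that limit in two senses. First, the largest possible probability that any task ever loses more than a $1-\delta$ fraction of the maximal loss is $\exp(-(\pi^2/4+o(1))\,\delta^{-1}\log(1/\delta))$. The bound is uniform over task distributions and dimensions, covers the entire infinite stream, and is matched in dimension two. Second, the expected loss of a learned task never exceeds $9/16$ of the squared parameter error left after fitting it. We construct distributions that stay arbitrarily close to this level for arbitrarily long before recovery.

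## 1 Introduction

A model trained on a stream of tasks is often in use while it learns. Its worst performance on an earlier task then matters, even if that performance later returns. In linear regression, an adversarial task order can erase a learned task almost completely (Evron et al., 2022). We ask how closely a task *distribution* can imitate this adversary.

We work in the setting of Xu and Ma (2026). Tasks share a solution $w^\star$, are drawn i.i.d. from a law $\Pi$, and are fitted exactly in sequence. Let $\ell_t(w_k)$ be the loss of task $t$ after step $k$, normalized to lie in $[0,1]$. Earlier work studies the historical average, and we study the peak:
$$
F^\Pi(k)=\mathbb E\Big[\frac1k\sum_{t\le k}\ell_t(w_k)\Big],
\qquad
F_{\max}=\sup_{1\le t\le k<\infty}\ell_t(w_k).
$$

The best distribution-free guarantee is $F^\Pi(k)=O(1/k)$ (Dereziński and Dong, 2026b; Schliserman and Koren, 2026). It allows one task to be completely forgotten at every step. Xu and Ma follow an individual task and prove that its expected loss tends to zero when the distribution covers its directions. Their guarantee depends on a coverage gap that can be arbitrarily small. In their solved family the normalized peak is at most $1/4$, but its worst-case value is not determined.

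The difficulty is that task probabilities are unrestricted. Widely separated probabilities make tasks first appear in a nearly prescribed order. High dimension allows many different harmful sequences, and an infinite stream gives them unlimited opportunities to occur. We show that none of this improves the leading exponent over drawing one planar adversarial sequence by chance.

**Our Contributions.**

1. **The probability of near-total forgetting.** We determine the worst-case tail of $F_{\max}$ near one, including the constant $\pi^2/4$ in the exponent.
2. **A rotation law for random contractions.** We find the worst-case probability that i.i.d. positive semidefinite contractions turn a vector through a given angle while nearly preserving its norm.
3. **The highest recovery curve.** We show that the optimal bound on the normalized expected loss of a learned task is $9/16$, and that this level can persist for any prescribed duration.

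## 2 Setup

A task is a pair $(X,y)$ with $X\in\mathbb R^{n\times d}$, $\operatorname{rank}X<d$, and $y=Xw^\star$. Starting from $w_0=0$, the learner moves to the nearest exact solution of each new task. With $Q_t=X_t^+X_t$ and $C_t=X_t^\top X_t/n_t$, the error $e_t=w_t-w^\star$ satisfies
$$
e_t=(I-Q_t)e_{t-1},\qquad \ell_t(w_k)=e_k^\top C_te_k. \tag{1}
$$
We normalize so that $\|w^\star\|=1$ and $\|C_t\|_{\rm op}\le1$. Since $C_te_t=0$, whenever $k\ge t$ and $e_k\ne0$,
$$
\ell_t(w_k)\le\|e_k\|^2\sin^2\angle(e_t,e_k). \tag{2}
$$
Near-total forgetting therefore requires the error to turn through almost a right angle while losing almost none of its norm.

We write $P=I-Q$, $H=\mathbb EQ$, and $S(A)=\mathbb E[PAP]$. All logarithms are natural.

## 3 The Probability of Near-Total Forgetting

We first state the result for forgetting, then derive it from a result about rotations.

**Theorem 3.1 (Sharp tail of peak forgetting).** *Let $p_\star(\delta)$ be the supremum of $\mathbb P(F_{\max}>1-\delta)$ over all dimensions, targets, and task laws in Section 2. As $\delta\to0$,*
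$$
\log\frac1{p_\star(\delta)}=\Big(\frac{\pi^2}4+o(1)\Big)\frac1\delta\log\frac1\delta .
$$
*Uniform laws on finitely many single-input tasks in dimension two attain this exponent.*

For the next theorem, let $Q_1,Q_2,\dots$ be i.i.d. symmetric matrices with $0\preceq Q_t\preceq I$. They need not be projectors. Let $e_0$ be a unit vector and $e_t=(I-Q_t)e_{t-1}$. This recursion also covers isotropically regularized fitting and finitely many small gradient steps per task.

**Theorem 3.2 (Rotation with little loss of norm).** *Fix $0<\theta\le\pi$. Let $q_\star(\theta,\delta)$ be the supremum, over all dimensions, unit vectors $e_0$, and laws of $Q$, of*
$$
\mathbb P\big(\exists\, s<k:\ \|e_k\|^2\ge1-\delta\ \text{ and }\ \angle(e_s,e_k)\ge\theta\big). \tag{3}
$$
*As $\delta\to0$,*
$$
\log\frac1{q_\star(\theta,\delta)}=(\theta^2+o(1))\frac1\delta\log\frac1\delta .
$$

**The extremal example.** Put $N=\lceil\theta^2/\delta\rceil$. In the plane, take $N+1$ unit single-input tasks whose null spaces make angles $j\theta/N$ with $e_0$, for $j=0,\dots,N$. Sample them uniformly. With probability $(N+1)^{-(N+1)}$, the stream begins with these tasks in order. The error then turns through the angle $\theta$, and
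$$
\|e_{N+1}\|^2=\cos^{2N}(\theta/N)>1-\theta^2/N\ge1-\delta .
$$
For $\theta=\pi/2$, this squared norm equals $\ell_1(w_{N+1})$. This proves the lower bounds on $q_\star$ and $p_\star$. The chain of projections is classical. The content of the theorems is that no distribution has a better exponent.

**Proof sketch.** Condition on the event in (3). The conditioned stream draws each task from a tilted law, and the total relative entropy of these tilts is the negative logarithm of the probability we want to bound.

Examine the error path at scales $1,b^{-1},b^{-2},\dots$, down to about $\delta$. A first entropy estimate bounds the length of the path, which forces it to be nearly straight at most scales. On a straight piece, tasks that are nearly satisfied throughout produce little motion. Every other task is nearly satisfied only on a portion of relative length about $1/b$, and the conditioned stream must avoid it elsewhere. This timing costs about $\log b$ per use and per scale.

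By Cauchy–Schwarz, moving a distance $\theta$ while losing squared norm $\delta$ requires about $\theta^2/\delta$ uses. Summing over scales gives the exponent. Appendix B contains the full proof.

Theorem 3.1 follows from (2). For each fixed $\theta<\pi/2$ and all small $\delta$, the event $F_{\max}>1-\delta$ implies the event in (3). We then let $\theta\uparrow\pi/2$.

**Why linearity matters.** Theorem 3.2 fails for projections onto convex sets. In the example with $\theta=\pi/2$, replace line $j$ by the half-plane of directions with angles in $[j\theta/N,\,j\theta/N+\pi]$, and give it probability proportional to $\epsilon^j$. As $\epsilon\to0$, the half-planes first appear in order with probability tending to one. Repeated half-planes leave the error unchanged, so the rotation succeeds. With linear tasks, a repeated old task pulls the error back.

## 4 Peak Forgetting and Recovery

We now turn to the recovery protocol of Xu and Ma (2026, Section 5). After $T$ sampled tasks, the learner fits a prescribed task $\tau$ with $\|C_\tau\|_{\rm op}\le1$ and then resumes sampling. Write
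$$
G_m=\mathbb E\,\ell_\tau(w_{T+1+m}),\qquad E_m=\mathbb E\|e_{T+1+m}\|^2 .
$$
Their Theorem 5.1 gives $G_m\to0$ whenever $H\succ0$. The next result determines how high the curve can rise first.

**Theorem 4.1 (The highest recovery curve).**

1. *For every task law, prescribed task, and $m\ge0$, we have $G_m\le\frac9{16}E_0$.*
2. *For every $\varepsilon>0$ there is an $m_0$ with the following property. For every $m_1\ge m_0$, there are a uniform law on finitely many single-input tasks with $H\succ0$ and a task $\tau$ with $E_0>0$ such that*
$$
G_m\ge\Big(\frac9{16}-\varepsilon\Big)E_0\qquad(m_0\le m\le m_1).
$$

**Proof sketch.** Normalize the post-fit error to a unit vector $v$. As the mean error contracts, at most half of its lost squared norm survives as fluctuation. With $a=v^\top(I-H)^mv$, this bounds the expected loss by
$$
\frac{1+a}2-a^2=\frac9{16}-\Big(a-\frac14\Big)^2 .
$$
The construction leaves one quarter of the squared error untouched. It scatters half of the remainder into many directions that are rarely revisited. Appendix C gives both arguments in full.

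This family also limits what the recovery-time bound of Xu and Ma can express. Their lower bound is at most $\lceil1/h_\tau\rceil$, where $h_\tau=\|C_\tau^{1/2}HC_\tau^{1/2}\|_{\rm op}$. In our family, for fixed small $\varepsilon$, both $h_\tau$ and $G_{m_0}/E_{m_0}$ stay bounded away from zero as $m_1\to\infty$. Yet halving the loss takes more than $m_1-m_0$ steps. Lower bounds on these two quantities therefore give no upper bound on recovery time.

**Implications for continual learning.** Independent sampling protects individual tasks even without a coverage assumption. It rules out total forgetting in expectation and makes near-total forgetting very unlikely over the whole stream. The protection is partial, since one task can carry a loss above half of the maximum long after the historical average has become small.

The tail estimate is asymptotic, and our proof gives only slow convergence of its $o(1)$ term. We do not determine the largest possible value of $\mathbb EF_{\max}$ or treat sampling without replacement.

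## 5 Related Work

Evron et al. (2022) use a chain of nearby projections to obtain catastrophic forgetting under an adversarial order, and they bound average forgetting under random orders. Dimension-free rates were subsequently improved by Evron et al. (2026), Attia et al. (2025), and Dereziński and Dong (2026a). Dereziński and Dong (2026b) obtain the optimal $O(1/k)$ last-iterate rate, and Schliserman and Koren (2026) extend it and apply it to forgetting. These results average over tasks.

De Lange et al. (2023) document temporary performance drops and argue for worst-case evaluation during training. The closest theoretical work is Xu and Ma (2026), whose prescribed-task protocol and exactly solved recovery curve motivate our question.

Rotation by closely spaced projections also appears in quantum measurement (Aharonov and Vardi, 1980) and in divergent products of projections (Kopecká and Paszkiewicz, 2017). Sakai (1995) and Kirchheim et al. (2009) compare displacement with the sum of squared steps, under restrictions on the order or on the family of subspaces. Theorem 3.2 is a probabilistic comparison of the same quantities for an unrestricted family. Huang et al. (2020) give concentration bounds for products of random contractions at a fixed horizon, with dependence on dimension and variance.

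## Contribution and Relation to Mathematical Tools

Several ingredients are established. Expressing a rare-event probability through the entropy of a controlled process is standard (Dupuis and Ellis, 1997). The principle that a short curve is straight at most scales is due to Jones (1990). Lemma B.5 uses the argument of Khas'minskii (1959). The decomposition in Appendix C.1 appears in Xu and Ma (2026, Appendix D.6), and the induction there resembles the matrix recursion of Dereziński and Dong (2026a).

The new step is to charge entropy to each task at each spatial scale of the error path, regardless of how long the stream spends at each position. Apart from standard inequalities, including Doob's $L^2$ maximal inequality, everything we use is proved below.

**Guide to the appendix.** Appendix A introduces the conditioned stream and the scale decomposition. Appendix B proves the upper bound on $q_\star$ in Theorem 3.2. Appendix C proves Theorem 4.1.

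## A Preliminaries

Fix $\theta$ and a constant $b$ with $\log b\ge100$. We first let $\delta\to0$ and then let $b\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $b$ and $\theta$.

| Quantity | Meaning |
|---|---|
| $\Lambda=\log(1/\delta)$ | Logarithmic factor in the exponent |
| $r_l=2b^{-l}$ | Spatial scale at level $l$ |
| $n$ | Largest integer with $r_n\ge\delta\Lambda$, so that $n\log b\sim\Lambda$ |
| $\eta=r_n$ | Finest scale |
| $\lvert z\rvert_Q=(z^\top Qz)^{1/2}$ | Seminorm defined by a task |
| $f(t,Q)=\lvert e_t\rvert_Q$ | Residual of task $Q$ at time $t$ |
| $g=\min(1,f^2/\eta^2)$ | Truncated squared residual |

We use $\|Qz\|\le|z|_Q\le\|z\|$ and $|\langle Qy,z\rangle|\le|y|_Q|z|_Q$ throughout.

### A.1 The conditioned stream

Let $\Pi$ denote the law of $Q$, and let $\mathcal F_t$ be generated by $Q_1,\dots,Q_t$. Let $\sigma$ be the first $k$ at which the event in (3) occurs. Fix a finite horizon $K$ and put $p_t=\mathbb P(\sigma\le K\mid\mathcal F_t)$. It suffices to bound $p_0$ uniformly in $K$. We may assume
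$$
\log(1/p_0)\le\pi^2\Lambda/\delta,
$$
since otherwise the desired bound already holds.

Let $\mathbb E'$ denote expectation conditional on $\sigma\le K$. All pathwise statements below are made under this conditioning. Given $\mathcal F_t$, the matrix $Q_{t+1}$ now has density
$$
\lambda_t(Q)=p_{t+1}(Q_1,\dots,Q_t,Q)/p_t
$$
with respect to $\Pi$. For a function $\phi(t,Q)$, define
$$
\nu(\phi)=\sum_{0\le t<\sigma}\int\phi(t,Q)\,d\Pi(Q),\qquad \mu(\phi)=\nu(\lambda\phi).
$$
We write $\mu_I$ when the sum is restricted to times in $I$. Because $\prod_{t<\sigma}\lambda_t(Q_{t+1})=1/p_0$ and $\int\lambda_t\,d\Pi=1$,
$$
\mathbb E'\,\nu(\lambda\log\lambda-\lambda+1)=\log(1/p_0).
$$

Write $\zeta_t=e_t-e_{t+1}$ and $f_t=f(t,Q_{t+1})$. Then
$$
\|\zeta_t\|\le f_t,\qquad\langle\zeta_t,e_t\rangle=f_t^2,\qquad f_t^2\le\|e_t\|^2-\|e_{t+1}\|^2\le2f_t^2. \tag{4}
$$
In particular, $\sum_{t<\sigma}f_t^2\le\delta$. Define
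$$
\mathcal E=\mu(f^2),\qquad\mathcal H=\nu(\lambda\log\lambda-\lambda+1)+\mathcal E/\eta^2 .
$$
These random variables satisfy
$$
\mathbb E'\mathcal E\le\delta,\qquad\mathbb E'\mathcal H\le\log\frac1{p_0}+\frac1{\delta\Lambda^2}=O(\Lambda/\delta). \tag{5}
$$

**Lemma A.1 (Two entropy tests).** *Let $W(t,Q)\ge0$ be bounded. It may depend on the whole trajectory.*

*(i) If $\sum_t(\exp W-1)\le2\sum_tg$ for every $Q$, then $\mu(W)\le5\mathcal H$.*

*(ii) If $W=0$ wherever $f>\eta$, and $\sum_t(\exp W-1)\le\frac12\#\{t:f(t,Q)>\eta\}$ for every $Q$, then $\mu(W)\le\mathcal H$.*

*Proof.* Apply the pointwise inequality $\lambda z\le(\lambda\log\lambda-\lambda+1)+\exp z-1$ with $z=W-g$. Since $\mu(g)\le\mathcal E/\eta^2$,
$$
\mu(W)\le\mathcal H+\nu\big(\exp(W-g)-1\big).
$$
Taking $W=0$ and using $\exp(-g)-1\le-g/2$ gives $\nu(g)\le2\mathcal H$. Part (i) follows. In part (ii), the last integrand is at most $\exp W-1$ where $f\le\eta$ and at most $-1/2$ elsewhere. Its integral is therefore nonpositive. ∎

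### A.2 Decomposition by spatial scale

The level-$0$ cuts are the times $0$ and $\sigma$. For $1\le l\le n$, a time $t\le\sigma$ is a level-$l$ cut if it is a level-$(l-1)$ cut, or if $\|e_t-e_a\|>r_l$, where $a$ is the preceding level-$l$ cut.

The cuts define nested partitions $\mathcal D_l$ of $\{0,\dots,\sigma-1\}$ into intervals $I=[I^-,I^+)$. The *children* of $I\in\mathcal D_l$ are its subintervals in $\mathcal D_{l+1}$, and the members of $\mathcal D_n$ are *leaves*. By construction,
$$
\|e_t-e_{I^-}\|\le r_l\qquad(t\in I\in\mathcal D_l).
$$
Put
$$
\Delta_I=\|e_{I^+}-e_{I^-}\|,\qquad L_l=\sum_{I\in\mathcal D_l}\Delta_I .
$$
The polygonal length $L_l$ is nondecreasing in $l$. For $l\ge1$, every $I\in\mathcal D_l$ other than a last child has $\Delta_I>r_l$. Thus $|\mathcal D_l|\le|\mathcal D_{l-1}|+L_l/r_l$, and
$$
|\mathcal D_l|\le1+2L_l/r_l. \tag{6}
$$

For $l\ge\sqrt n$, the vertices of the level-$l$ polygon have norms in $[\sqrt{1-\delta},1]$, and its sides have length at most $r_l+\sqrt\delta=o(1)$. Each side is therefore at least $1-o(1)$ times the angle it subtends. The polygon ends at $e_\sigma$ and has a vertex within $r_l$ of some $e_s$ with $\angle(e_s,e_\sigma)\ge\theta$. The triangle inequality for angles gives $L_l\ge\theta-o(1)$. Hence, on every conditioned trajectory,
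$$
\sum_{l=0}^{n-4}L_l\ge(\theta-o(1))\,n. \tag{7}
$$

## B The Probability of Rotation

**Restatement.** Uniformly in the dimension, $e_0$, $\Pi$, and $K$, we have $\log(1/p_0)\ge(\theta^2-o(1))\Lambda/\delta$.

We prove this by bounding the left side of (7) in terms of $\mathcal E$ and $\mathcal H$.

### B.1 Replacing updates by their conditional means

**Lemma B.1.** *There are random variables $\xi_J\ge0$, one for each leaf, with the following properties. Write $\xi_I=\sum_{J\subseteq I}\xi_J$ and $\xi=\sum_J\xi_J$.*

*(a) If $I\in\mathcal D_l$ and $\Delta_I>2r_l$, then $\Delta_I\le\xi_I$.*

*(b) Simultaneously for all leaves $J$, all $J^-\le a\le c\le J^+$, and all $z\in\mathbb R^d$,*
$$
\tfrac12\big|\|e_c-z\|^2-\|e_a-z\|^2\big|\le\mu_{[a,c)}\big(f\,\mathbf 1_{f\le\eta}\,|z|_Q\big)+\big(\|z-e_{J^-}\|+\eta\big)\xi_J .
$$

*(c) $\mathbb E'\xi\le3\delta/\eta+9\sqrt{\delta\,\mathbb E'|\mathcal D_n|}$.*

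*Proof.* Let $\bar\zeta_t=\zeta_t\mathbf 1_{f_t\le\eta}$ and $m_t=\bar\zeta_t-\mathbb E'[\bar\zeta_t\mid\mathcal F_t]$. For a leaf $J$, define the linear map $\iota_Jy=(y,\langle y,e_{J^-}\rangle/\eta)\in\mathbb R^{d+1}$, and set
$$
Z_J=\max_{J^-\le c\le J^+}\Big\|\sum_{J^-\le t<c}\iota_Jm_t\Big\|,\qquad\xi_J=\frac3\eta\sum_{t\in J}f_t^2+2Z_J .
$$

(a) For the last time $t$ of $I$, we have $f_t\ge\Delta_I-r_l>\Delta_I/2>\eta$. Hence $\Delta_I\le2f_t^2/\eta\le\xi_I$.

(b) Put $D=\|z-e_{J^-}\|+\eta$. Then $D\ge\eta$, and $\|z-e_t\|\le D$ for $t\in J$. By (4), the left side is at most
$$
\Big|\sum_{a\le t<c}\langle\zeta_t,z\rangle\Big|+\frac D\eta\sum_{t\in J}f_t^2 .
$$
If $f_t>\eta$, then $|\langle\zeta_t,z\rangle|\le f_t^2+Df_t\le2Df_t^2/\eta$. The remaining steps are
$$
\bar\zeta_t=\int\lambda_t\,\mathbf 1_{f\le\eta}\,Qe_t\,d\Pi+m_t .
$$
The integrals contribute at most the $\mu$ term in (b). Since $|\langle y,z\rangle|\le D\|\iota_Jy\|$ for every $y$, the terms $m_t$ contribute at most $2DZ_J$.

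(c) If $t\in J$ and $f_t\le\eta$, then $|\langle\zeta_t,e_{J^-}\rangle|\le f_t^2+\eta f_t\le2\eta f_t$. Thus $\|\iota_J\bar\zeta_t\|^2\le5f_t^2$. The event that $t$ belongs to the $j$th leaf is $\mathcal F_t$-measurable, as is the corresponding map $\iota_J$ on that event. Applying Doob's inequality for each $j$ and summing gives
$$
\mathbb E'\sum_JZ_J^2\le20\,\mathbb E'\sum_{t<\sigma}f_t^2\le20\delta .
$$
Cauchy–Schwarz completes the proof. ∎

### B.2 The path is short

**Lemma B.2.** *We have $\mathbb E'L_n=O(\sqrt\Lambda)$ and $\mathbb E'\xi=o(1)$.*

*Proof.* Fix a leaf $J$ and $s\in J$. Apply Lemma B.1(b) with $z=e_s$ on $[J^-,s)$ and on $[s,J^+)$. This gives
$$
\tfrac14\Delta_J^2\le\tfrac12\|e_{J^-}-e_s\|^2+\tfrac12\|e_{J^+}-e_s\|^2\le\mu_J\big(f\mathbf 1_{f\le\eta}|e_s|_Q\big)+4\eta\xi_J .
$$
If $f(t,Q)\le\eta$ for some $t\in J$, then $|e_s|_Q\le3\eta$, and therefore $|e_s|_Q\le3\eta\sqrt{g(s,Q)}$. Let $\bar g(t,Q)$ be the average of $g(\cdot,Q)$ over the leaf containing $t$. Averaging over $s$ yields
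$$
\Delta_J^2/\eta\le12\,\mu_J(f\sqrt{\bar g})+16\,\xi_J .
$$
This bounds $\Delta_J$ when $\Delta_J>\eta$. All other leaves are last children, so by (6) their total length is at most $\eta|\mathcal D_{n-1}|\le\eta+2L_n/b$.

Since $\exp\bar g-1\le2\bar g$, Lemma A.1(i) gives $\mu(\bar g)\le5\mathcal H$. Consequently,
$$
(1-2/b)L_n\le\eta+12\sqrt{5\mathcal E\mathcal H}+16\,\xi .
$$
Let $x=\mathbb E'L_n$, which is finite because $\sigma\le K$. Lemma B.1(c) and (6) give
$$
\mathbb E'\xi\le3/\Lambda+9\sqrt{\delta+2x/\Lambda}.
$$
Together with (5), these inequalities imply $x\le O(\sqrt\Lambda)+O(\sqrt{x/\Lambda})$. Hence $x=O(\sqrt\Lambda)$ and $\mathbb E'\xi=O(\Lambda^{-1/4})$. ∎

### B.3 The path is straight at most scales

From now on, $0\le l\le n-4$. Call $I\in\mathcal D_l$ *straight* if all $e_t$ with $t\in I$ lie within $2r_{l+4}$ of one affine line.

**Lemma B.3.** *The sum of $\Delta_I$ over all intervals that are not straight, at all these levels, is at most $12b^8L_n+n\xi$.*

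*Proof.* Intervals with $\Delta_I>2r_l$ contribute at most $\xi$ per level, by Lemma B.1(a).

Suppose $I$ is not straight and $0<\Delta_I\le2r_l$. Some $e_t$ with $t\in I$ is more than $2r_{l+4}$ from the line through $e_{I^-}$ and $e_{I^+}$. The error at the last level-$(l+4)$ cut at or before $t$ is then more than $r_{l+4}$ from that line. The level-$(l+4)$ polygon within $I$ therefore has length at least
$$
\sqrt{\Delta_I^2+4r_{l+4}^2}\ge\Delta_I\sqrt{1+b^{-8}}\ge\Delta_I\,(1+b^{-8}/3).
$$
These intervals contribute at most $3b^8(L_{l+4}-L_l)$ at level $l$. Summing over $l$ proves the claim. ∎

### B.4 The entropy cost at each scale

Put $\beta=(\log b)/b$. For $I\in\mathcal D_l$, we use two definitions.

- A task $Q$ is *flat* on $I$ if $f(s,Q)\le r_{l+2}$ for all $s\in I$. Otherwise it is *steep*.
- A time $t\in I$ is *light* in $I$ if $\#\{s\in I:\|e_s-e_t\|\le3r_{l+1}\}\le\beta|I|$. Otherwise it is *heavy*.

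For $t\in I\in\mathcal D_l$, let $\chi_l(t,Q)$ be the indicator that $I$ is straight, $Q$ is steep on $I$, $t$ is light in $I$, and $f(t,Q)\le\eta$. Also let
$$
\alpha_l(t,Q)=\frac{\mathbf 1\{Q\text{ is flat on }I\}}{4r_{l+2}^2\,|I|}\sum_{s\in I}f(s,Q)^2 .
$$

**Lemma B.4 (Steep tasks).** *We have $\log\frac1{2\beta}\cdot\mu\big(\sum_l\chi_l\big)\le\mathcal H$.*

*Proof.* Fix $Q$. Call an interval *active* if it contains a time $s$ with $f(s,Q)\le\eta$. For an active interval $I$ that is not a leaf, let $\pi_I\in(0,1]$ be the fraction of its times that belong to active children.

**Step 1: if $\chi_l(t,Q)=1$ and $t\in I\in\mathcal D_l$, then $\pi_I\le\beta$.** Let $u$ be a unit direction of the line witnessing straightness. For $s\in I$, write
$$
e_s-e_t=c_su+y_s,\qquad|c_s|\le2r_l,\qquad\|y_s\|\le4r_{l+4}.
$$
Recall that $\eta\le r_{l+4}$. Choosing $s$ with $f(s,Q)>r_{l+2}$ gives
$$
2r_l|u|_Q\ge r_{l+2}-5r_{l+4}\ge r_{l+2}/2,
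$$
so $|u|_Q\ge1/(4b^2)$.

Now take any $s\in I$ with $f(s,Q)\le\eta$. Then $|c_s|\,|u|_Q\le2\eta+4r_{l+4}\le6r_{l+4}$. Hence $|c_s|\le24r_{l+2}$ and $\|e_s-e_t\|\le r_{l+1}$. Errors within one child differ by at most $2r_{l+1}$, so all errors in active children lie within $3r_{l+1}$ of $e_t$. Since $t$ is light, $\pi_I\le\beta$.

**Step 2: combining levels.** Let $k(t)=\sum_l\chi_l(t,Q)$ and $W(t,Q)=k(t)\log\frac1{2\beta}$. Let $U$ be the union of the active leaves. Then $W$ vanishes outside $U$, so we may assume that $U$ is nonempty.

For $t\in U$, let $\omega(t)$ be the product of $1/\pi_I$ over the intervals $I\ni t$ at levels $0,\dots,n-1$. Start with unit weight at every time. At each level, discarding the inactive children of an active $I$ and multiplying the remaining weights by $1/\pi_I$ preserves total weight. Therefore $\sum_{t\in U}\omega(t)=\sigma$, and
$$
\sum_{t\in U}(\omega(t)-1)=\sigma-|U|\le\#\{t:f(t,Q)>\eta\}.
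$$
Step 1 gives $\omega(t)\ge\beta^{-k(t)}$. Thus $\exp W\le\omega/2$ when $k\ge1$, and $\exp W-1\le(\omega-1)/2$ throughout $U$. Lemma A.1(ii) applies. ∎

**Lemma B.5 (Flat tasks).** *We have $\mu\big(\sum_l\alpha_l\big)\le5\mathcal H$.*

*Proof.* Fix $Q$ and put $A_j=\sum_{l\ge j}\alpha_l$. For fixed $s$, consider the numbers $f(s,Q)^2/(4r_{l+2}^2)$ at levels with $f(s,Q)\le r_{l+2}$. They form a geometric sequence with ratio $b^2$, and each is at most $g(s,Q)/4$. Their sum is at most $g(s,Q)/2$. Hence
$$
\sum_{t\in I}A_j\le\frac12\sum_{t\in I}g\qquad(I\in\mathcal D_j).
$$
Let $\Gamma<\infty$ be the largest average of $\exp A_j$ over an interval $I\in\mathcal D_j$, taken over all $j$ and $I$. Telescoping gives $\exp A_j-1\le\sum_{l\ge j}\alpha_l\exp A_l$. Since $\alpha_l$ is constant on level-$l$ intervals,
$$
\sum_{t\in I}(\exp A_j-1)\le\Gamma\sum_{t\in I}A_j\le\frac\Gamma2\sum_{t\in I}g .
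$$
As $g\le1$, we get $\Gamma\le1+\Gamma/2$, so $\Gamma\le2$. The case $j=0$ now verifies the hypothesis of Lemma A.1(i). ∎

### B.5 Motion along a straight interval

**Lemma B.6.** *Every straight $I\in\mathcal D_l$ satisfies*
$$
\Delta_I\le\Big(1+\frac1b\Big)\mu_I(f\chi_l)+\frac4b\,\mu_I(f\sqrt{\alpha_l})+2\xi_I+\frac{32\,r_l}{\log b}.
$$

*Proof.* Fix $s\in I$ and put $\rho(t)=\|e_t-e_s\|$.

**Step 1: discarding the heavy regions.** Choose a maximal set of heavy times whose errors are pairwise more than $6r_{l+1}$ apart. The balls of radius $3r_{l+1}$ around these errors are disjoint, so at most $1/\beta$ times are chosen. The error at every heavy time lies within $6r_{l+1}$ of a chosen one.

Let $B\subset\mathbb R$ be the union of $[0,2r_{l+1}]$ and the closed intervals of radius $7r_{l+1}$ centered at the values of $\rho$ at the chosen times. Its measure is at most
$$
(2+14/\beta)\,r_{l+1}\le16\,r_l/\log b .
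$$
Let $\Phi(x)$ be the measure of $[0,x]\setminus B$. This function is $1$-Lipschitz. For each leaf $J\subseteq I$, put
$$
V_J=\big|\Phi(\rho(J^+))-\Phi(\rho(J^-))\big| .
$$
At the start of the leaf containing $s$, we have $\rho\le\eta$ and hence $\Phi(\rho)=0$. Therefore
$$
\sum_{J\subseteq I}V_J\ge\Phi(\rho(I^-))+\Phi(\rho(I^+))\ge\Delta_I-\frac{32\,r_l}{\log b}. \tag{8}
$$

**Step 2: bounding each leaf.** There are three cases.

*Case 1: $\Delta_J>2\eta$.* Lemma B.1(a) gives $V_J\le\Delta_J\le\xi_J$.

*Case 2: $\Delta_J\le2\eta$, and either $J$ contains a heavy time or $\rho(J^-)\le r_{l+1}$.* Both endpoint errors are within $3\eta\le r_{l+1}$ of every error in $J$. Thus $\rho(J^-)$ and $\rho(J^+)$ lie in the same interval of $B$, and $V_J=0$.

*Case 3: $\Delta_J\le2\eta$, all times of $J$ are light in $I$, and $\rho_0:=\rho(J^-)>r_{l+1}$.* Here $\rho_0\ge b^3\eta$ and $\frac12(\rho(J^-)+\rho(J^+))\ge\rho_0-\eta$. Lemma B.1(b) with $z=e_s$ gives
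$$
V_J\le\frac{\mu_J\big(f\mathbf 1_{f\le\eta}|e_s|_Q\big)}{\rho_0-\eta}+2\xi_J .
$$
Suppose $t\in J$ and $f(t,Q)\le\eta$. If $Q$ is steep on $I$, then $\chi_l(t,Q)=1$ and
$$
|e_s|_Q\le\rho_0+2\eta\le(1+1/b)(\rho_0-\eta).
$$
If $Q$ is flat, we use $\rho_0-\eta\ge r_{l+1}/2$.

In all three cases,
$$
V_J\le\Big(1+\frac1b\Big)\mu_J(f\chi_l)+\frac2{r_{l+1}}\,\mu_J\big(f\,\mathbf 1\{Q\text{ is flat on }I\}\,|e_s|_Q\big)+2\xi_J .
$$

**Step 3: averaging over $s$.** Substitute this bound into (8) and average over $s\in I$. For flat $Q$, the average of $|e_s|_Q$ is at most $2r_{l+2}\sqrt{\alpha_l}$. The lemma follows. ∎

### B.6 Proof of Theorem 3.2

Sum Lemma B.6 over all straight intervals and add Lemma B.3. By (6), the terms $32r_l/\log b$ contribute at most $1+(64/\log b)\sum_lL_l$. Cauchy–Schwarz and Lemmas B.4 and B.5 give
$$
\sum_l\mu(f\chi_l)\le\sqrt{\frac{n\mathcal E\mathcal H}{\log(1/(2\beta))}},\qquad\sum_l\mu(f\sqrt{\alpha_l})\le\sqrt{5n\mathcal E\mathcal H}.
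$$
We obtain the pathwise inequality
$$
\Big(1-\frac{64}{\log b}\Big)\sum_{l=0}^{n-4}L_l\le\kappa_b\sqrt{\frac{n\mathcal E\mathcal H}{\log b}}+3n\xi+12b^8L_n+1,
$$
where
$$
\kappa_b=\Big(1+\frac1b\Big)\sqrt{\frac{\log b}{\log(1/(2\beta))}}+\frac{9\sqrt{\log b}}b .
$$
Note that $\kappa_b\to1$ as $b\to\infty$.

Take expectations. Since $n\sim\Lambda/\log b$, Lemma B.2 shows that the last three terms contribute $o(n)$. Using (7) and $\mathbb E'\sqrt{\mathcal E\mathcal H}\le\sqrt{\delta\,\mathbb E'\mathcal H}$, we find
$$
\delta\,\mathbb E'\mathcal H\ge\left(\frac{\theta^2(1-64/\log b)^2}{\kappa_b^2}-o(1)\right)\Lambda .
$$
By (5), the same lower bound holds for $\delta\log(1/p_0)$. It is uniform in $K$, the dimension, $e_0$, and $\Pi$. Let $K\to\infty$, take the supremum defining $q_\star$, let $\delta\to0$, and finally let $b\to\infty$. This gives
$$
\liminf_{\delta\to0}\frac{\delta\log(1/q_\star(\theta,\delta))}{\log(1/\delta)}\ge\theta^2 .
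$$
The example in Section 3 supplies the reverse inequality for the limit superior. ∎

## C Peak Forgetting and Recovery

### C.1 Proof of the upper bound in Theorem 4.1

Let $M=\mathbb EP=I-H$. For $0\preceq A\preceq I$,
$$
S(A)=MAM+\mathbb E[(P-M)A(P-M)]\preceq MAM+M-M^2 .
$$
We claim that $S^m(I)\preceq\frac12(I+M^{2m})$. This holds for $m=0$. If it holds for $m$, then
$$
S^{m+1}(I)\preceq\tfrac12M^{2m+2}+M-\tfrac12M^2\preceq\tfrac12(I+M^{2m+2}),
$$
because $(I-M)^2\succeq0$.

Condition on the error immediately after fitting $\tau$. If it is zero, all later losses vanish. Otherwise rescale it to a unit vector $v$. Since $C_\tau v=0$, we have $C_\tau\preceq I-vv^\top$.

Let $x$ be the error after $m$ further updates, and put $a=v^\top M^mv$. Then $\mathbb E\langle v,x\rangle=a$. Also $\mathbb E\|x\|^2=v^\top S^m(I)v\le(1+a)/2$, since $M^{2m}\preceq M^m$. Jensen's inequality gives
$$
\mathbb E[x^\top C_\tau x]\le\mathbb E\|x\|^2-\mathbb E\langle v,x\rangle^2\le\frac{1+a}2-a^2\le\frac9{16}.
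$$
Undoing the rescaling and averaging over the history proves the bound. ∎

### C.2 Proof of the lower bound in Theorem 4.1

Let $u_0,u_1,z_1,\dots,z_N$ be an orthonormal basis of $\mathbb R^{N+2}$, and let $0<h<1$. Sample uniformly from the $2N+1$ single-input tasks
$$
u_0,\qquad\sqrt h\,u_1\pm\sqrt{1-h}\,z_j\quad(1\le j\le N).
$$
The matrix $H$ is diagonal in this basis and positive definite. Set
$$
v=\tfrac12u_0+\tfrac{\sqrt3}2u_1,\qquad C_\tau=I-vv^\top,\qquad w^\star=-v,\qquad T=0 .
$$
The post-fit error is $v$, so $E_0=1$.

With probability at least $1-m_1^2/(2N+1)$, the first $m_1$ draws avoid $u_0$ and use distinct indices $j$. On this event the $u_0$ coordinate never changes. If the $u_1$ coordinate is $c$, the next update replaces it by $(1-h)c$ and lowers the squared norm by $hc^2$. The error $x_m$ after $m\le m_1$ updates therefore satisfies
$$
\|x_m\|^2=1-\frac{3h}4\sum_{i<m}(1-h)^{2i}\ge1-\frac3{4(2-h)},\qquad\langle x_m,v\rangle=\frac14+\frac34(1-h)^m .
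$$
On this event the loss of $\tau$ is at least
$$
1-\frac3{4(2-h)}-\Big(\frac14+\frac34(1-h)^m\Big)^2 .
$$
Choose $h$ small and then $m_0$ large, so that this expression exceeds $9/16-\varepsilon/2$ for all $m\ge m_0$. Given $m_1$, choose $N$ with $m_1^2/(2N+1)\le\varepsilon/2$. Then $G_m\ge9/16-\varepsilon$ for $m_0\le m\le m_1$. ∎

Finally, the unit vector $u=\frac{\sqrt3}2u_0-\frac12u_1$ is orthogonal to $v$. Hence $h_\tau\ge u^\top Hu\ge h/6$ for every $N$. Also $G_{m_0}/E_{m_0}\ge G_{m_0}\ge9/16-\varepsilon$. These are the bounds used in the discussion after Theorem 4.1.
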